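# Devil's Staircases and the Limits of Recovering High Similarities from Quantized Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest estimate of a cosine similarity $\rho$ from quantized Gaussian random projections is the cosine of the two quantized vectors. Li and Slawski (NIPS 2017) showed that with $2^b$ levels its asymptotic variance decays only like $(1-\rho)^{1/2}$ as $\rho\to1$, against $(1-\rho)^2$ at full precision. They conjectured that estimators which ignore the quantizer cannot do better. We show that this barrier comes from the jumps of the quantizer and not from the number of bits stored.

For every $b\ge3$ and $\delta>0$ we construct a continuous scalar quantizer, a devil's staircase, with output entropy below $b$ bits, for which the same estimator has asymptotic variance $O\big((1-\rho)^2\log^{3+\delta}\frac1{1-\rho}\big)$. The exponent is sharp: $\delta=0$ is impossible for every non-constant quantizer of fixed block length, finite entropy and finite fourth moment. We also bound the entropy from below in terms of the bias curve. That inequality holds at every block length and contains Shannon's Gaussian rate-distortion bound.

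## 1 Introduction

Random projections (RPs) shrink high-dimensional data while approximately keeping distances and inner products [12]. Projected data must be quantized before they are stored, and one would like to know how much geometry survives this step. Near-duplicate detection is a demanding case, because the cosine similarity $\rho$ is close to one and errors matter relative to $u=1-\rho$.

One-bit codes for similarity go back to [4]. With more bits, $\rho$ can be recovered by counting collisions [13] or by maximum likelihood estimation (MLE) [14]. Li and Slawski [15] advocate the simpler *code-based* approach, which inserts the quantized values into a full-precision formula. They find a few bits adequate except near $\rho=1$. There the variance has order $u^{1/2}$, and they conjecture that this order is inherent in the approach [15, §3.3].

Their analysis is extended to pairs of different quantizers in [16]. A related additive distortion of Euclidean distances appears in [11], and non-monotone quantizers are used in [3] to gain resolution at short range. Entropy coding is classical [7], and source coding has been used to shorten the output of conventional quantizers of RPs [6, 8]. The bounds in [1, 17, 19] concern additive error, while the relative-error sketches of [10] depend on the data set and need their own decoder. To our knowledge, no earlier scheme improves the rate $u^{1/2}$ for the plain cosine at a bounded number of bits per projection.

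We first confirm the conjecture for the quantizers of [15] and all smooth non-degenerate plug-in estimators. We then keep the estimator and the storage cost, change the quantizer, and determine how far the rate can be improved. With $\ell=\log(e/u)$, the outcome is as follows.

| Quantizer | Estimator | Bits per RP | Asymptotic variance |
|---|---|---|---|
| none | cosine | $\infty$ | $\Theta(u^2)$ |
| $2^b$ intervals [15] | cosine | $b$ | $\Theta(u^{1/2})$ |
| $2^b$ intervals [14, 15] | collisions, MLE | $b$ | $\Theta(u^{3/2})$ |
| staircase (Theorem 1) | cosine | entropy $<b$, for $b\ge3$ | $O(u^2\ell^{3+\delta})$ |
| any of fixed block length (Theorem 1) | cosine | finite entropy | never $O(u^2\ell^{3})$ |

**Notation.** Logarithms are natural, entropy is measured in nats, and $\phi$ is the standard normal density. Throughout, $\rho\in[0,1)$, $u=1-\rho$ and $\ell=\log(e/u)$.

**Supplement.** All proofs follow the references.

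**Basic setup.** Let $x,x'$ be unit vectors with $\langle x,x'\rangle=\rho$. Put $z=Ax$ and $z'=Ax'$, where $A$ has $k$ rows and i.i.d. $N(0,1)$ entries. Corresponding blocks of $N$ coordinates are distributed as a jointly Gaussian pair $(Z,Z')$ of standard normal vectors in $\mathbb R^N$ with cross-covariance $\rho I_N$.

A *quantizer* of block length $N$ is a Borel map $Q:\mathbb R^N\to\mathbb R^N$ such that $Q(Z)$ is discrete, is not almost surely constant, and has a finite fourth moment. It is *scalar* if $N=1$. We write $H(Q)$ for the entropy of $Q(Z)$, and call $H(Q)/(N\log2)$ the *rate* in bits per projection. We also put

$$\theta=\mathbf E\|Q(Z)\|^2,\qquad D=\tfrac1N\mathbf E\|Q(Z)-Z\|^2,\qquad M_p(u)=\mathbf E\|Q(Z)-Q(Z')\|^p .$$

Applying $Q$ blockwise to $z,z'$ gives $q,q'$. The normalized estimator of [15] is

$$\widehat\rho_{\rm norm}=\frac{\langle q,q'\rangle}{\|q\|\,\|q'\|},$$

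taken to be zero if the denominator vanishes.

## 2 Estimation of cosine similarity based on conventional quantizers

By the delta method, $\sqrt k\,(\widehat\rho_{\rm norm}-\kappa(\rho))$ converges in law to $N(0,V(u))$ as $k\to\infty$, where

$$\kappa(\rho)=1-\frac{M_2(u)}{2\theta},\qquad V(u)=\frac{N}{\theta^2}\,\mathbf E\Big[\Big(\langle Q(Z),Q(Z')\rangle-\frac{\kappa(\rho)}2\big(\|Q(Z)\|^2+\|Q(Z')\|^2\big)\Big)^2\Big].\tag{1}$$

For $N=1$ these are the expressions in [15, Proposition 1]. We call $\kappa(\rho)-\rho$ the asymptotic bias and $V$ the asymptotic variance. At high similarity, $V$ is governed by a fourth moment.

**Lemma 1.** *For every quantizer, $V(u)=(1+o(1))\,N M_4(u)/(4\theta^2)$ as $u\to0$.*

A jump of a scalar quantizer falls between $Z$ and $Z'$ with probability of order $u^{1/2}$, and it contributes that order to $M_4$. The same mechanism yields a precise form of the conjecture.

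**Proposition 1.** *Let $Q$ be an odd scalar quantizer that equals a constant $\mu\neq0$ on some interval $(0,t)$. Let $T$ be continuously differentiable near $(\theta,\theta,\theta)$, with $\partial_1T\ne0$ at that point. Then the asymptotic variance of $T\big(\langle q,q'\rangle/k,\ \|q\|^2/k,\ \|q'\|^2/k\big)$ is $\Omega(u^{1/2})$ as $u\to0$.*

This covers the Lloyd-Max quantizers of [15] with the linear and normalized estimators. It also covers the full-precision MLE applied to quantized data. In that case $T(c,n,n')$ is the root near $1$ of $r^3-cr^2+(n+n'-1)r-c$, and implicit differentiation gives $\partial_1T=1$.

## 3 Estimation of cosine similarity based on entropy-coded RPs

A non-constant function on $\mathbb R$ with finitely many values cannot be continuous. A function with finite output entropy can be, as the Cantor function shows. Our main results exploit this difference and determine its limits.

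**Storage.** A quantizer of rate less than $b$ lets us store $q$ in fewer than $bk+1$ bits on average, whatever the input $x$. Fixed-length storage is also possible. By the source coding theorem [5], some set of at most $2^{\lfloor bk\rfloor}$ vectors contains $q$ with probability tending to one. Replacing all other values of $q$ by one member of that set leaves the limit law, and hence $\kappa$ and $V$, unchanged. As in [15, Theorem 2], the limit $k\to\infty$ precedes $\rho\to1$.

**Stretch.** For scalar quantizers, we compare $M_2$ and $M_4$ with their full-precision values $2u$ and $12u^2$:

$$S_2(u)=\frac{M_2(u)}{2u},\qquad S_4(u)=\Big(\frac{M_4(u)}{12u^2}\Big)^{1/3}.$$

The plain distance estimate $\|q-q'\|^2/(2k)$ then has mean $uS_2$ and variance $u^2(3S_4^3-S_2^2)/k$.

### 3.1 Staircase quantizers

Fix $0<g\le5/8$ and positive numbers $1=m_0\ge m_1\ge\cdots$ tending to zero. Put $g_j=g2^{-j}$ and $\lambda_j=m_j-m_{j+1}$. Let $\mathrm{rd}_j(y)$ be the multiple of $g_j$ nearest to $y$, with $\mathrm{rd}_j(y)=y$ at ties. Define

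$$F(y)=\sum_{j\ge0}\lambda_j\,\mathrm{rd}_j(y),\qquad Q(z)=\inf\{y:F(y)\ge z\}.\tag{2}$$

Thus $Q$ is the *inverse* of an average of uniform quantizers. Inverting a pure jump function is a classical way to produce singular functions. The form (2) gives control of both entropy and stretch.

**Proposition 2.** *Let $\eta=2/(e^{\pi^2/g^2}-1)<10^{-10}$ and $\Lambda=\sum_j\lambda_j\log(2^j/\lambda_j)$. The map (2) is an odd, continuous, non-decreasing quantizer, and*

*(a) $|Q(z)|\ge|z|/2$ for all $z$, and $D\le(1+\eta)g^2/12$;*

*(b) $H(Q)\le\log(\sqrt{2\pi e}/g)+g^2/4+(1+\eta)\Lambda$;*

*(c) $S_p(u)\le(1+\eta)\big(1/m_j+g_j/\sqrt u\big)$ for $p\in\{2,4\}$, all $j\ge0$ and all $u\in(0,1]$.*

Informally, only a fraction $m_j$ of the projections is resolved to level $j$, and those projections react to a perturbation with gain $1/m_j$. Level $j$ costs about $m_j$ bits. So infinitely many levels are affordable when $\sum_j m_j<\infty$.

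### 3.2 Variance in the high similarity regime

**Theorem 1.** *(i) For every quantizer of finite entropy, of any fixed block length, there is $u_0>0$ such that*

$$\int_0^{u_0}\Big(\frac{u^2}{V(u)}\Big)^{1/3}\frac{du}u<\infty .$$

*(ii) Conversely, let $v:(0,1]\to(0,\infty)$ be such that $v(u)/u^2$ is non-increasing and $\int_0^1(u^2/v(u))^{1/3}\,du/u<\infty$. For every $b\ge3$ there is a staircase quantizer of rate less than $b$ such that*

$$V(u)=O(v(u)),\qquad \rho-\kappa(\rho)=O\big((u\,v(u))^{1/3}\big)\qquad(u\to0).$$

*It satisfies $D\le2.1\cdot4^{-b}$ and $0\le\rho-\kappa(\rho)\le2.1\,\rho\,4^{-b}$ for all $\rho$. With variable-length storage, for all $k\ge7$ and $u\in(0,1]$,*

$$\mathbf E(\widehat\rho_{\rm norm}-\rho)^2\le C\Big((u\,v(u))^{2/3}+\frac{v(u)}k\Big),\tag{3}$$

*where $C$ depends only on $v$.*

In particular, at fixed block length and finite entropy, **$V=O(u^2\ell^{\,s})$ is attainable if and only if $s>3$.** At three bits per projection, the plain cosine therefore has a better rate than the MLE has with any finite number of intervals. By (3), this improvement holds for the whole mean squared error at finite $k$.

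The distortion is below the figure $2.72\cdot4^{-b}$ used in [15]. That gain is the classical one from entropy coding [7]. We record it to show that the bias at moderate similarities has not been sacrificed.

**Example.** If $m_j=2^{-\gamma j}$ with $\gamma>0$, then the entropy is finite and $V(u)=\Theta\big(u^{2-3\gamma/(2+2\gamma)}\big)$. Every exponent strictly between $1/2$ and $2$ occurs.

### 3.3 Bias

The bias obeys an inequality with no error term and no loss in the block length. It therefore also applies to arbitrary quantization of the whole projected vector ($N=k$). Let

$$\alpha=\frac{(\mathbf E\langle Z,Q(Z)\rangle)^2}{N\theta}=1-\min_{c\in\mathbb R}\tfrac1N\mathbf E\|cQ(Z)-Z\|^2\ \ge\ 1-D .$$

**Theorem 2.** *Every quantizer, of any block length $N$, satisfies*

$$\frac{H(Q)}N\ \ge\ \frac\alpha2\int_0^1\frac{d\rho}{1-\kappa(\rho)} .\tag{4}$$

Since $\kappa(\rho)\ge\alpha\rho$, the right side is at least $\frac12\log\frac1{1-\alpha}\ge\frac12\log\frac1D$, which is Shannon's bound. The inequality is nearly tight even for $Q=\mathrm{sign}$. There the right side is $\frac12\int_0^{\pi/2}\frac{\sin t}t\,dt$, or $0.989$ bits, against the true value of one bit.

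**Corollary 1.** *(a) If $H(Q)<\infty$ and $\alpha>0$, the asymptotic bias is not $O(u\ell)$ as $u\to0$.*

*(b) Let $Q$ have rate at most $b$, and let $\beta=\sup_\rho|\kappa(\rho)-\rho|$. If $\alpha>0$, then $\beta\ge4^{-b/\alpha}$. Uniformly over scalar quantizers, $\beta\ge(1-o(1))4^{-b}$ as $b\to\infty$.*

Staircases attain bias $O(u\ell^{1+\delta})$ for every $\delta>0$, so the exponent in (a) is sharp. By (b), their uniform bias is within a factor $2.1+o(1)$ of the best possible for scalar quantizers.

### 3.4 The number of bits for a prescribed accuracy

Suppose that we tolerate a stretch of about $1/m(u)$ at similarity $1-u$. The next result identifies the leading term of the entropy required, and shows that one quantizer attains it for both moments.

**Theorem 3.** *Let $m:(0,1]\to(0,1]$ be non-decreasing, let $R=\frac12\int_0^1m(u)\,du/u$, and let $0<\varepsilon\le1/2$. Consider scalar quantizers with*

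$$D\le\varepsilon^2\qquad\text{and}\qquad S_p(u)\le\frac{1+\varepsilon}{m(u)}\quad\text{for all }u\in(0,1].\tag{5}$$

*(i) If (5) holds for $p=2$ or for $p=4$, then $H(Q)\ge(1-\varepsilon)^3R-3$.*

*(ii) If $R<\infty$, some staircase satisfies (5) for both values of $p$ and has $H(Q)\le(1+\varepsilon)R+3\log(1/\varepsilon)+5$.*

## 4 Conclusion

The slow rate found in [15] persists for smooth non-degenerate plug-in estimators with Lloyd-Max quantizers, but it disappears under a change of quantizer at the same storage cost. What remains at fixed block length is a logarithmic loss, with critical exponent $3$ for the variance and $1$ for the bias.

These results concern rates. The constants in Theorem 1(ii) are large, and we claim no practical gain at a given $\rho$. Two questions remain open: whether the variance threshold persists when the block length grows with $k$, and for which curves $\kappa$ long blocks approach equality in (4).

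# Supplement

## A Preparations

Write $\Delta=Q(Z)-Q(Z')$. A *cell* is a level set of $Q$ with positive Gaussian measure. We use the following standard facts.

**(F1) Hermite expansion.** We have $\kappa(\rho)=\sum_{n\ge0}w_n\rho^n$ with $w_n\ge0$ and $\sum_nw_n=1$ (compare [15, Supplement, Lemma 2]). Here $w_1=\|\mathbf E[Q(Z)Z^\top]\|_F^2/\theta\ge\alpha$, with equality if $N=1$. For odd $Q$, $w_0=0$. Applied to an indicator, the expansion shows that $\mathbf P(Z\in J,\ Z'\notin J)\to0$ as $u\to0$, for every Borel set $J$.

**(F2) Midpoint and difference.** For $N=1$, the variables $W=(Z+Z')/2$ and $h=Z-Z'$ are independent centered Gaussians. Their variances are $\tau^2=1-u/2\in[1/2,1)$ and $2u$.

**(F3) Borell's inequality** [2, 18]. For Borel sets $B_1,B_2\subset\mathbb R^N$,

$$\mathbf P(Z\in B_1,\ Z'\in B_2)\le\mathbf P(Z_1\in B_1^*,\ Z_1'\in B_2^*),$$

where $B_i^*$ is the right half-line with the same Gaussian measure as $B_i$.

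**(F4) The I-MMSE formula** [9]. Let $X$ be a random vector with finite second moment, and let $Y_s=\sqrt s\,X+G$ with $G$ independent and standard normal. The mutual information satisfies

$$\mathcal I(X;Y_t)=\frac12\int_0^t\mathbf E\|X-\mathbf E[X|Y_s]\|^2\,ds .$$

**(F5) Periodization.** If $f\ge0$ has period $g$ and $X\sim N(0,\sigma^2)$ with $\sigma^2\ge1/2$, then $\mathbf Ef(X)\le\frac{1+\eta}g\int_0^gf$. Indeed, by Poisson summation the density of $X$ modulo $g$ is at most

$$\frac1g\sum_{n\in\mathbb Z}e^{-2\pi^2\sigma^2n^2/g^2}\le\frac{1+\eta}g .$$

**(F6) Maximum entropy** [5]. A law on $\{0,1,\dots\}$ with mean $\nu$ has entropy at most $\log(1+\nu)+\nu\log(1+1/\nu)\le1+\log(1+\nu)$.

*Proof of Lemma 1.* The variable that is squared in (1) equals

$$-\tfrac12\|\Delta\|^2+\frac{M_2}{4\theta}\big(\|Q(Z)\|^2+\|Q(Z')\|^2\big).$$

The triangle inequality in $L^2$ gives

$$\Big|\theta\sqrt{V/N}-\tfrac12\sqrt{M_4}\Big|\le\frac{M_2}{2\theta}\big(\mathbf E\|Q(Z)\|^4\big)^{1/2}.$$

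By Cauchy-Schwarz, $M_2\le\sqrt{M_4\,\mathbf P(\Delta\ne0)}$. Finally, $\mathbf P(\Delta\neq0)$ is the sum of $\mathbf P(Z\in J,Z'\notin J)$ over the cells $J$. It tends to zero by (F1) and dominated convergence. ∎

## B Proof of Proposition 1

By the delta method, the asymptotic variance for small $u$ is the variance of

$$\zeta=T_1Q(Z)Q(Z')+T_2Q(Z)^2+T_3Q(Z')^2,$$

where $T_i=\partial_iT(\theta\kappa(\rho),\theta,\theta)$. Since $\kappa(\rho)\to1$, the coefficient $T_1$ has a non-zero limit.

Consider the events $E_\pm=\{Z\in(0,t),\ \pm Z'\in(0,t)\}$. The variable $\zeta$ is constant on each, and the two values differ by $2T_1\mu^2$. Comparing two independent copies of $\zeta$ gives

$$\operatorname{Var}\zeta\ge4T_1^2\mu^4\,\mathbf P(E_+)\mathbf P(E_-).$$

Now $\mathbf P(E_+)\to\mathbf P(0<Z<t)>0$, while

$$\mathbf P(E_-)\ge\mathbf P(Z>0>Z')-\mathbf P(h\ge t)\ge\frac{\arccos\rho}{2\pi}-e^{-t^2/(4u)}=\Omega(u^{1/2}).\qquad∎$$

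## C Proof of Proposition 2

**Structure of $Q$.** The series for $F(y)-y$ converges uniformly and is bounded in absolute value by $g/2$. The function $F$ is odd and satisfies $F(y+g)=F(y)+g$. It is strictly increasing, because infinitely many $\lambda_j$ are positive.

Hence $Q(z)$ is the unique $y$ with $F(y-)\le z\le F(y+)$. It follows that $Q$ is odd, continuous and non-decreasing, and that $Q(z)-z$ is bounded with period $g$.

The function $\mathrm{rd}_j$ jumps at the odd multiples of $g_j/2$, and these sets are disjoint for different $j$. If $\lambda_j>0$, each such point gives a cell of length $\lambda_jg_j$, which we call a cell of level $j$. There are $2^j$ of them per period, so they fill a fraction $\lambda_j$ of the period. Since $\sum_j\lambda_j=1$, the cells cover almost all of $\mathbb R$ and $Q(Z)$ is discrete. No cell contains $0$ in its interior.

**Part (a).** For $y\ge0$ we have $0\le\mathrm{rd}_j(y)\le2y$. So for $z\ge0$ we get $z\le F(Q(z)+)\le2Q(z)$, and oddness handles $z<0$.

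Next, integrate $2|y-z|$ over the part of $[0,g]^2$ lying between the graph of $Q$ and the diagonal. The two orders of integration give the equality below, and convexity gives the first inequality:

$$\frac1g\int_0^g(Q(z)-z)^2dz=\frac1g\int_0^g(F(y)-y)^2dy\le\sum_j\lambda_j\frac{g_j^2}{12}\le\frac{g^2}{12}.$$

Now apply (F5).

**Part (b).** Let $z$ lie in a cell $J$ with probability $p_J$, length $|J|$ and midpoint $c_J$. Put $X(z)=\log(\phi(z)|J|/p_J)$. Then $\mathbf E[e^{-X(Z)}\mid Z\in J]=1$, and the oscillation of $X$ on $J$ is $|c_J|\,|J|$. Hoeffding's lemma therefore gives $\mathbf E[X(Z)\mid Z\in J]\le c_J^2|J|^2/8$.

Since $|J|\le g$ and $|c_J|\le|z|+g/2$,

$$\mathbf EX(Z)\le\frac{g^2}8\,\mathbf E(|Z|+g/2)^2\le\frac{g^2}8(1+g/2)^2\le\frac{g^2}4 .$$

On a cell of level $j$,

$$\log(1/p_J)=X(z)-\log\phi(z)+\log(1/g)+\log(2^j/\lambda_j).$$

As a function of $z$, the last term is non-negative and $g$-periodic, with mean $\Lambda$. Take expectations, using $-\mathbf E\log\phi(Z)=\log\sqrt{2\pi e}$ and (F5).

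**Part (c).** Suppose $y=Q(z)<y'=Q(z')$. Then

$$z'-z\ge F(y'-)-F(y+)\ge\sum_i\lambda_i(y'-y-g_i)_+\ge m_j(y'-y-g_j).$$

Consequently $|\Delta|\le|h|/m_j+g_j$.

For fixed $h$, the function $w\mapsto|Q(w+h/2)-Q(w-h/2)|$ has period $g$. Its mean is $|h|$, because $Q$ is monotone and $Q(z)-z$ is periodic. By (F2) and (F5), $\mathbf E[\,|\Delta|\mid h]\le(1+\eta)|h|$.

Write $\|h\|_p=(\mathbf E|h|^p)^{1/p}$. The last two bounds and the inequalities of Hölder and Minkowski give

$$M_p\le(1+\eta)\,\mathbf E\big[|h|\,(|h|/m_j+g_j)^{p-1}\big]\le(1+\eta)\,\|h\|_p\big(\|h\|_p/m_j+g_j\big)^{p-1}.$$

The claim follows from $S_p^{p-1}=M_p/\|h\|_p^p$ and $\|h\|_p\ge\sqrt u$. ∎

## D Proof of Theorem 1

**Part (i).** Let $f$ be a coordinate of $Q$ that is not almost surely constant. Then $H(f)\le H(Q)<\infty$ and $\mathbf E|f(Z)-f(Z')|^4\le M_4$. Lemma 2 below yields $\int_0^1(u^2/M_4(u))^{1/3}du/u<\infty$, and Lemma 1 completes the proof.

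**Part (ii).** The function $m(u)=(u^2/v(u))^{1/3}$ is non-decreasing. Hence

$$\log 4\cdot\sum_{j\ge1}m(4^{-j})\le\int_0^1m(u)\frac{du}u<\infty.\tag{D.1}$$

Take $g=5\cdot2^{-b}\le5/8$, $m_0=1$, and $m_j=c\,m(4^{-j})$ for $j\ge1$. Choose $c$ so that $\sum_{j\ge1}m_j=0.01$.

*Rate.* The law $(\lambda_j)$ has mean $\sum_{j\ge1}m_j=0.01$. By (F6),

$$\Lambda\le0.01\log2+\log1.01+0.01\log101<0.064 .$$

Also $\log(5/\sqrt{2\pi e})>0.19$ and $g^2/4<0.098$. Proposition 2(b) gives

$$H(Q)\le b\log2-0.19+0.098+0.065<b\log2 .$$

*Uniform bias.* Proposition 2(a) gives $D\le2.1\cdot4^{-b}$. Since $Q$ is odd, (F1) gives $(1-D)\rho\le\kappa(\rho)\le\rho$.

*High similarity.* For $u\in(4^{-j-1},4^{-j}]$, apply Proposition 2(c) with this $j$. We have $g_j/\sqrt u\le2g$ and $m(u)\le m(1)$. If $j\ge1$, we also have $m_j\ge c\,m(u)$. Thus $S_p(u)\le C_1/m(u)$ on $(0,1]$, with $C_1$ depending only on $v$. Equivalently,

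$$M_2\le2C_1(u\,v(u))^{1/3},\qquad M_4\le12C_1^3\,v(u).\tag{D.2}$$

Lemma 1 gives $V=O(v)$. The bias bound follows from $\rho-\kappa(\rho)\le M_2/(2\theta)$.

*Finite $k$.* By Proposition 2(a),

$$0\le1-\widehat\rho_{\rm norm}\le\frac{\|q-q'\|^2}{2\|q\|\|q'\|}\le\frac{2\sum_i(q_i-q_i')^2}{\|z\|\|z'\|}.$$

Square this and expand the sum over pairs $(i,l)$. In each term, keep in the denominator only $k-2$ coordinates other than $i$ and $l$. The denominator is then independent of the numerator. By Cauchy-Schwarz, its reciprocal has mean at most $\mathbf E(\chi^2_{k-2})^{-2}=1/((k-4)(k-6))$. Therefore

$$\mathbf E(\widehat\rho_{\rm norm}-\rho)^2\le u^2+\mathbf E(1-\widehat\rho_{\rm norm})^2\le u^2+\frac{4(kM_4+k^2M_2^2)}{(k-4)(k-6)} .$$

Together with (D.2) and $u^2\le m(1)^2(u\,v(u))^{2/3}$, this proves (3). ∎

**Lemma 2.** *Let $f:\mathbb R^N\to\mathbb R$ be such that $f(Z)$ is discrete and non-constant, with finite fourth moment. Let $f^*:\mathbb R\to\mathbb R$ be non-decreasing, with $f^*(Z_1)$ distributed as $f(Z)$. Put $a=\mathbf E[Z_1f^*(Z_1)]$. Then $a>0$, $a\ge\mathbf E[Z_1f(Z)]$, and*

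$$H(f)\ \ge\ \frac{a^{4/3}}2\int_0^1\Big(\frac{12u^2}{\mathbf E|f(Z)-f(Z')|^4}\Big)^{1/3}\frac{du}u-3 .$$

*Proof.* We have $a>0$ because $f^*$ is non-decreasing and non-constant. The second claim holds because the monotone coupling of two laws maximizes the expected product.

*Step 1: reduction to monotone functions.* For real $x,y$,

$$(x-y)_+^4=12\iint_{s<t}(t-s)^2\,\mathbf 1\{x>t,\ y\le s\}\,ds\,dt .$$

Moreover,

$$\mathbf P(f(Z)>t,\ f(Z')\le s)=\mathbf P(f(Z)>t)-\mathbf P(f(Z)>t,\ f(Z')>s).$$

By (F3), replacing $f$ by $f^*$ does not increase this probability. By symmetry in $Z$ and $Z'$, it therefore does not increase $\mathbf E|f(Z)-f(Z')|^4$. The entropy is unchanged. So we may assume that $N=1$ and $f=f^*$, and use $\Delta$, $M_4$ and $S_4$ for $f$. The cells are now intervals.

*Step 2: a small fourth moment forces frequent changes of cell.* Given $Z$, the variable $h$ is normal with mean $uZ$ and variance $2u\tau^2$. Monotonicity gives $\mathbf E[Z^3f(Z)]\ge0$. By exchangeability,

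$$\mathbf E[\Delta h^3]=2\,\mathbf E\big[f(Z)(u^3Z^3+6u^2\tau^2Z)\big]\ge12u^2\tau^2a .$$

Let $r(z)$ be the distance from $z$ to the complement of its cell, with $r(z)=0$ if $z$ lies in no cell. If $\Delta\ne0$, then $r(W)\le|h|/2$. The density of $W$ is at most $\phi/\tau$. So by (F2),

$$\mathbf E[h^4\mathbf 1\{\Delta\ne0\}]\le\frac{12u^2}\tau\,\psi(u),\qquad\psi(u):=\tfrac13\mathbf E\big[G^4\,\mathbf 1\{r(Z)\le|G|\sqrt{u/2}\}\big]\le1,$$

where $G$ is standard normal and independent of $Z$.

Hölder's inequality gives $\mathbf E[\Delta h^3]\le M_4^{1/4}\big(\mathbf E[h^4\mathbf 1\{\Delta\neq0\}]\big)^{3/4}$. By convexity in $u$, we have $\tau^{-4}\le1+3u$. Combining these bounds,

$$\frac{a^{4/3}}{S_4(u)}\le\tau^{-11/3}\psi(u)\le(1+3u)\,\psi(u)\le\psi(u)+3u.\tag{D.3}$$

*Step 3: frequent changes of cell cost entropy.* By Tonelli's theorem,

$$\frac12\int_0^1\psi(u)\frac{du}u=\frac13\mathbf E\Big[G^4\log^+\frac{|G|}{\sqrt2\,r(Z)}\Big]\le\frac5{4e}+\mathbf E\log^+\frac1{r(Z)} .$$

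Here we used $\log^+(xy)\le\log^+x+\log^+y$, the bound $\log^+x\le x^2/(2e)$, and $\mathbf EG^6=15$.

An interval has at most two endpoints, and $2\phi(0)<1$. Hence $\mathbf P(Z\in J,\ r(Z)\le t)\le\min(p_J,t)$ for each cell $J$ of probability $p_J$. It follows that

$$\mathbf E\log^+\frac1{r(Z)}=\int_0^1\mathbf P(r(Z)\le t)\frac{dt}t\le\sum_J\Big(p_J+p_J\log\frac1{p_J}\Big)=1+H(f).$$

Integrating (D.3) against $du/(2u)$ gives at most $H(f)+1+\frac5{4e}+\frac32\le H(f)+3$. ∎

*Proof of the Example.* Here $\Lambda<\infty$, so the entropy is finite. Choose $j$ with $2^{-(1+\gamma)j}=\Theta(\sqrt u)$. Proposition 2(c) gives $S_4=O(2^{\gamma j})$.

Each period contains fewer than $2^j$ cells of level below $j$, and the other cells fill a fraction $m_j$ of it. By (F5), $\mathbf P(r(Z)\le t)\le(1+\eta)(m_j+2^{j+1}t/g)$. Thus $\psi(u)=O(2^{-\gamma j})$. Since $a^{4/3}/S_4\le4\psi$ by (D.3), we get $S_4=\Omega(2^{\gamma j})$. So $S_4=\Theta(u^{-\gamma/(2+2\gamma)})$, and Lemma 1 applies. ∎

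## E Proof of Theorem 2

Write $X=Q(Z)$, and let $Y_s=\sqrt s\,Z+G$ with $G$ independent and standard normal in $\mathbb R^N$. Put

$$U_s=\mathbf E[Z|Y_s,X]-\mathbf E[Z|Y_s],\qquad X_s=X-\mathbf E[X|Y_s].$$

Apply (F4) to $Z$ and to each conditional law of $Z$ given $X$. Since $X$ is a function of $Z$, the chain rule and Pythagoras' theorem give, for every $t>0$,

$$H(Q)\ge\mathcal I(X;Y_t)=\mathcal I(Z;Y_t)-\mathcal I(Z;Y_t\mid X)=\frac12\int_0^t\mathbf E\|U_s\|^2ds.\tag{E.1}$$

Set $\rho=s/(1+s)$. Then $\mathbf E[Z|Y_s]=\rho Z+\frac{\sqrt s}{1+s}G$, and this vector has covariance $\rho I_N$. Two conditionally independent copies of $Z$ given $Y_s$ therefore have the law of $(Z,Z')$ at correlation $\rho$. Consequently,

$$\mathbf E\|X_s\|^2=\tfrac12M_2(1-\rho)=\theta\,(1-\kappa(\rho)).$$

The vector $X_s$ is a function of $(Y_s,X)$, and $Z-\mathbf E[Z|Y_s]$ is orthogonal to all square-integrable functions of $Y_s$. Hence

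$$\mathbf E\langle X_s,U_s\rangle=\mathbf E\big\langle X_s,\ Z-\mathbf E[Z|Y_s]\big\rangle=\mathbf E\big\langle X,\ Z-\mathbf E[Z|Y_s]\big\rangle=(1-\rho)\,\mathbf E\langle X,Z\rangle .$$

By Cauchy-Schwarz,

$$\mathbf E\|U_s\|^2\ge\frac{N\alpha(1-\rho)^2}{1-\kappa(\rho)} .$$

Insert this into (E.1), substitute $ds=d\rho/(1-\rho)^2$, and let $t\to\infty$. ∎

*Proof of Corollary 1.* (a) A bias of order $O(u\ell)$ would give $1-\kappa(\rho)=O(u\ell)$, so the integral in (4) would diverge.

(b) Since $1-\kappa(\rho)\le u+\beta$, inequality (4) gives $b\log2\ge\frac\alpha2\log(1+1/\beta)$. Thus $\beta\ge4^{-b/\alpha}$.

For $N=1$, (F1) gives $w_0=\kappa(0)\le\beta$ and

$$\tfrac12-\beta\le\kappa(\tfrac12)\le w_0+\tfrac12\alpha+\tfrac14(1-w_0-\alpha).$$

Hence $\alpha\ge1-7\beta$. So for $b\ge2$, either $\beta\ge4^{-b}$, or $\beta\ge4^{-b/(1-7\cdot4^{-b})}=(1-o(1))4^{-b}$. ∎

## F Proof of Theorem 3

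**Part (i).** By Cauchy-Schwarz, $D\le\varepsilon^2$ implies $\mathbf E[ZQ(Z)]\ge1-\varepsilon$. For $p=2$, Theorem 2 reads

$$H(Q)\ge\frac{(\mathbf E[ZQ(Z)])^2}2\int_0^1\frac{du}{uS_2(u)}\ge\frac{(1-\varepsilon)^2}{1+\varepsilon}R .$$

For $p=4$, Lemma 2 gives $H(Q)\ge\frac{(1-\varepsilon)^{4/3}}{1+\varepsilon}R-3$. Both coefficients of $R$ are at least $(1-\varepsilon)^3$.

**Part (ii).** Take $g=\varepsilon/4$. Then $\eta\le2g^2/\pi^2\le\varepsilon/100$, so $(1+\eta)(1+\varepsilon/2)\le1+\varepsilon$. Put $\omega=(1+\varepsilon/2)^{-1}$ and $m_0=1$. For $j\ge1$, let $m_j$ be $m(4^{-j})$ rounded up to a power of $\omega$. This sequence is positive and non-increasing, and it tends to zero because $R<\infty$.

Proposition 2(a) gives $D\le\varepsilon^2$. For $u\in(4^{-j-1},4^{-j}]$ we have $m(u)\le m_j\le1$, so Proposition 2(c) gives

$$S_p(u)\le(1+\eta)\Big(\frac1{m(u)}+\frac\varepsilon2\Big)\le\frac{1+\varepsilon}{m(u)} .$$

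It remains to bound the entropy. As in (D.1),

$$\log2\cdot\sum_jj\lambda_j=\log2\cdot\sum_{j\ge1}m_j\le(1+\varepsilon/2)R .$$

The law $(\lambda_j)$ arises by merging consecutive atoms of the geometric law with ratio $\omega$, whose mean is $2/\varepsilon$. Merging does not increase entropy, so (F6) gives

$$\Lambda\le(1+\varepsilon/2)R+1+\log(1+2/\varepsilon).$$

Proposition 2(b) now yields

$$H(Q)\le(1+\varepsilon)R+\log\frac{4\sqrt{2\pi e}}\varepsilon+\frac1{256}+1.005\Big(1+\log\frac{2.5}\varepsilon\Big)\le(1+\varepsilon)R+3\log\frac1\varepsilon+5 .\qquad∎$$
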